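# Sharp step size conditions for the descent algorithm with unbiased random errors for multiobjective optimization on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiobjective descent algorithm on a complete Riemannian manifold, for objectives with locally Lipschitz gradients, when the directions carry martingale difference errors with bounded second moments. The step sizes $t_k$ are deterministic and satisfy the Robbins–Monro conditions, and $T_k:=t_0+\dots+t_k$. For one quasi-convex objective, bounded sequences of iterates converge almost surely. We show that this is false for two objectives. Convergence of bounded sequences is guaranteed for convex objectives if and only if $\sum t_k^2T_k<\infty$, and for pseudo-convex objectives if and only if $\sum t_k^2T_k^2<\infty$. Sufficiency needs the convexity assumption only around one cluster point. Necessity is shown by two fixed problems in the plane. For $t_k=(k+1)^{-a}$, the range $1/2<a\le1$ thus shrinks to $2/3<a\le1$ for convex objectives, and to $3/4<a\le1$ for pseudo-convex or quasi-convex ones. Neither exponent can be lowered for $C^\infty$ objectives with bounded errors, nor can $2/3$ be lowered for independent standard Gaussian errors.

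## 1. Introduction

Let $M$ be a connected and complete Riemannian manifold and let $F=(f_1,\dots,f_n):M\to\mathbb R^n$. We are concerned with the problem
$$\min_{p\in M}F(p).\tag{1.1}$$
A point $p$ is a Pareto optimum of (1.1) if no $q$ satisfies $F(q)\preceq F(p)$ and $F(q)\ne F(p)$, where $\preceq$ is the componentwise order.

The steepest descent algorithm of Fliege and Svaiter [8] treats (1.1) without fixing weights in advance. Graña Drummond and Svaiter [9] allowed relative errors in the directions, and Riemannian versions were given in [2, 3]. Wang, Wang and Li [14, Theorem 5.1(i)] removed all curvature restrictions. They proved that their inexact algorithm converges to a Pareto critical cluster point $\bar p$ as soon as $F$ is quasi-convex around $\bar p$. That result is the same for every $n$. Its proof depends on all the objectives decreasing at every step.

For $n=1$, monotonicity is dispensable. The convergence of the gradient method for convex functions survives unbiased random errors, provided that
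$$\sum_k t_k=\infty,\qquad\sum_k t_k^2<\infty;\tag{RM}$$
this follows from [13]. For stochastic gradient methods on manifolds, see [5].

For $n\ge2$, stochastic descent methods were studied in [11, 12], and recent rates are in [6]. Liu and Vicente [11] observed that the direction computed from sampled gradients is biased, and Zhou et al. [15] gave a convex example in which this bias defeats the method. Deterministic absolute errors are treated in [7], for a proximal gradient method. Bolte and Pauwels [4] constructed smooth convex scalar functions on which other algorithms, such as exact line search, fail to converge.

We ask how far the theorem of [14] extends to random errors when the direction has *no bias at all*. With $T_k:=t_0+\dots+t_k$, the answer involves the conditions

- **(S1)** $\sum_k t_k^2T_k<\infty$;
- **(S2)** $\sum_k t_k^2T_k^2<\infty$;
- **(S3)** $\sum_k t_k^2T_k^2\log^5(2+T_k)<\infty$.

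Throughout, (RM) holds, the gradients are locally Lipschitz, and the errors are martingale differences with bounded second moments.

Our first topic is sufficiency (Theorem 3.4). Almost surely, a bounded sequence converges to its cluster point $\bar p$ if the objectives are convex around $\bar p$ and (S1) holds. The same is true for pseudo-convex objectives under (S2), and for quasi-convex objectives under (S3).

Our second topic is necessity. There is one convex problem with two objectives on $\mathbb R^2$ such that, for *every* step size sequence violating (S1), suitable errors make the iterates bounded and non-convergent with probability one (Theorem 4.2). There is one pseudo-convex problem that does the same for (S2), with probability as close to one as desired (Theorem 4.5). For $t_k=(k+1)^{-a}$, failure strictly below the exponents $2/3$ and $3/4$ also occurs with bounded errors (Theorem 5.2). Failure strictly below $2/3$ also occurs with independent Gaussian errors (Theorem 5.3).

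To our knowledge, neither the insufficiency of (RM) for unbiased directions nor these conditions have appeared before. The failure differs from that in [15]. Here $F(p_k)$ converges, while the iterates travel back and forth along a segment forever.

Section 2 presents the algorithm and its basic properties. Section 3 proves convergence, and Section 4 proves that (S1) and (S2) are necessary. Bounded and Gaussian errors are treated in Section 5.

## 2. Preliminaries and descent algorithm with random errors

### 2.1. Notation and convexity

We write $\mathrm d$ for the distance and $\mathbb B(p,r)$ for a closed ball. If $U$ is a sufficiently small ball, then $U$ is strongly convex, $\exp_p^{-1}z$ is smooth near $U\times U$, and $\nabla_p\frac12\mathrm d^2(p,z)=-\exp_p^{-1}z$ there.

A differentiable function $f$ is convex, pseudo-convex or quasi-convex on such a ball if, respectively, for all $p,z\in U$,
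$$\langle\nabla f(p),\exp_p^{-1}z\rangle\le f(z)-f(p),\tag{2.1}$$
$$f(z)<f(p)\ \Longrightarrow\ \langle\nabla f(p),\exp_p^{-1}z\rangle<0,\tag{2.2}$$
$$f(z)\le f(p)\ \Longrightarrow\ \langle\nabla f(p),\exp_p^{-1}z\rangle\le0.\tag{2.3}$$
It is standard that each property implies the next. We say that $F$ has one of these properties if *every component* has it. "Around $\bar p$" means on some ball centered at $\bar p$.

### 2.2. Descent directions

We always assume that each $\nabla f_i$ is locally Lipschitz. The steepest descent direction $v(p)$ is the negative of the element of least norm in $\operatorname{conv}\{\nabla f_i(p)\}$. It is continuous in $p$, and it vanishes exactly at the Pareto critical points [14, Proposition 2.9].

We call $v\in T_pM$ *admissible* if, for some weights $\lambda_i\ge0$ with sum one,
$$v=-\sum_i\lambda_i\nabla f_i(p)\quad\text{and}\quad\langle\nabla f_i(p),v\rangle\le-\tfrac12\|v\|^2\ \text{ for all }i.\tag{2.4}$$
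The direction $v(p)$ is admissible, as are all the s-compatible $\sigma$-approximate directions used in [14].

### 2.3. Descent algorithm with random errors

Let $(\mathcal F_k)$ be a filtration on a probability space.

**Algorithm 2.1.**

**Step 0.** Choose $p_0\in M$ and deterministic step sizes $t_k\in(0,1]$ satisfying (RM). Set $k:=0$.

**Step 1.** Choose an admissible $v_k$ at $p_k$, with $\mathcal F_k$-measurable weights $\lambda_{ik}$.

**Step 2.** Set $p_{k+1}:=\exp_{p_k}(t_k(v_k+\xi_k))$, increase $k$ by one and return to Step 1.

The errors $\xi_k\in T_{p_k}M$ are $\mathcal F_{k+1}$-measurable and satisfy the usual assumption of stochastic approximation (see [1, Section 4]):
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\sup_k\mathbb E\|\xi_k\|^2<\infty.\tag{N}$$

We use two classical facts.

- **(F1)** A series of martingale differences in a separable Hilbert space, with summable second moments, converges almost surely and in $L^2$.
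- **(F2)** If $w_k>0$ is nondecreasing and $\sum w_kc_k$ converges, then $w_k\sum_{j\ge k}c_j\to0$. This follows from Abel's inequality.

Fix a closed ball $\mathcal K\subset M$. Let $\chi_k$ be the indicator of $\{p_k\in\mathcal K\}$, and let $\Omega_{\mathcal K}$ be the event that all iterates lie in $\mathcal K$. Put
$$\mu_{ik}:=\chi_kt_k\langle\nabla f_i(p_k),\xi_k\rangle,\quad S_{ik}:=\sum_{j\ge k}\mu_{ij},\quad q_k:=t_k^2(1+\|\xi_k\|^2),\quad Q_k:=\sum_{j\ge k}q_j.$$
These series converge almost surely. By orthogonality, $\mathbb E(S_{ik}^2+Q_k)\le C\sum_{j\ge k}t_j^2$, and so
$$\mathbb E\sum_kt_k(S_{ik}^2+Q_k)\le C\sum_jt_j^2T_j.\tag{2.5}$$

A cluster point depends on the whole future of the process, so we need estimates that hold for all reference points at once. Fix $D\in C_c^\infty(M\times M)$ equal to $\frac12\mathrm d^2$ near $\{(p,p):p\in\mathcal K\}$. Let $O\supset\mathcal K$ be a bounded open set with $\operatorname{supp}D\subset O\times O$. Let $\mathcal H$ be the Sobolev space $H_0^l(O)$ with $l>1+\frac12\dim M$.

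By the Sobolev embedding, values and first derivatives at points of $O$ are continuous functionals on $\mathcal H$. Moreover, $\|\langle\nabla_pD(p,\cdot),\xi\rangle\|_{\mathcal H}\le C\|\xi\|$ for all $p$ and $\xi\in T_pM$. Define
$$\Phi_{ik}(z):=-\chi_k\langle\nabla f_i(p_k),\nabla_pD(p_k,z)\rangle,\qquad\Psi_k:=\sum_i\lambda_{ik}\Phi_{ik}.$$
These are uniformly bounded, $\mathcal F_k$-measurable elements of $\mathcal H$. If $p_k\in\mathcal K$ and $z$ is close to $p_k$, then $\Phi_{ik}(z)=\langle\nabla f_i(p_k),\exp_{p_k}^{-1}z\rangle$.

**Proposition 2.2.** *There is a constant $C_0$ such that, almost surely on $\Omega_{\mathcal K}$, the following hold for every cluster point $\bar p$.*

(i) *We have $F(p_k)\to F(\bar p)$ and, for all $i$ and all large $k$,*
$$f_i(\bar p)-f_i(p_k)+\tfrac12\sum_{j\ge k}t_j\|v_j\|^2\le Z_{ik}:=S_{ik}+C_0Q_k.\tag{2.6}$$
*In particular, $\sum t_k\|v_k\|^2<\infty$.*

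(ii) *Let $\rho>0$ be sufficiently small, let $z\in\mathbb B(\bar p,\rho/3)$, and let $\sum b_k$ be a convergent real series. If $t_k\Psi_k(z)\le b_k$ for all large $k$ with $p_k\in\mathbb B(\bar p,\rho)$, then $\limsup_k\mathrm d(p_k,z)\le\mathrm d(\bar p,z)$.*

*Proof.* Put $\nu_k:=t_k\langle\nabla_pD(p_k,\cdot),\xi_k\rangle$. Outside one null set, $\sum q_k$ and $\sum_k\mu_{ik}$ converge, and $\sum\nu_k$ converges in $\mathcal H$ by (F1).

On $\Omega_{\mathcal K}$ the $v_k$ are bounded, so the squared step lengths are $O(q_k)$ and tend to zero. For large $k$, Taylor's formula and (2.4) give
$$f_i(p_{k+1})\le f_i(p_k)-\tfrac12t_k\|v_k\|^2+\mu_{ik}+C_0q_k,\tag{2.7}$$
$$D(p_{k+1},z)\le D(p_k,z)+t_k\Psi_k(z)+\nu_k(z)+C_0q_k.\tag{2.8}$$
By (2.7), the bounded sequence $f_i(p_k)+Z_{ik}$ is eventually nonincreasing. Since $Z_{ik}\to0$, the values $f_i(p_k)$ converge. Summing (2.7) proves (i).

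For (ii), let $\rho$ be so small that $U:=\mathbb B(\bar p,2\rho)\subset O$ and $D=\frac12\mathrm d^2$ near $U\times U$. Take $\varepsilon>0$ with $D(\bar p,z)+2\varepsilon\le\rho^2/8$. Choose a large $k_0$ such that:

- $p_{k_0}\in\mathbb B(\bar p,\rho)$ and $D(p_{k_0},z)\le D(\bar p,z)+\varepsilon$;
- all later steps are shorter than $\rho$;
- all partial sums of $\sum_{k\ge k_0}(b_k+\nu_k(z)+C_0q_k)$ are at most $\varepsilon$.

Suppose that $p_{k_0},\dots,p_k\in\mathbb B(\bar p,\rho)$. Then $p_{k+1}\in U$, and (2.8) gives $\frac12\mathrm d^2(p_{k+1},z)\le D(\bar p,z)+2\varepsilon$. Hence $\mathrm d(p_{k+1},z)\le\rho/2$ and $p_{k+1}\in\mathbb B(\bar p,\rho)$. By induction the bound holds for all $k\ge k_0$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 2.3.** If some $f_i$ is coercive and has a globally $L$-Lipschitz gradient, then $\{p_k\}$ is bounded almost surely. Indeed, once $Lt_k\le1$,
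$$\mathbb E[f_i(p_{k+1})\mid\mathcal F_k]\le f_i(p_k)+\tfrac L2t_k^2\,\mathbb E[\|\xi_k\|^2\mid\mathcal F_k].$$
The last terms are almost surely summable, so $f_i(p_k)$ converges by the Robbins–Siegmund theorem [13].

## 3. Convergence under local convexity assumptions

In [14] one has $F(\bar p)\preceq F(p_k)$, and hence $\Psi_k(\bar p)\le0$ near $\bar p$. The next two lemmas measure the loss when $F(\bar p)\preceq F(p_k)$ holds only up to an error $\delta$. In both, $U$ is a sufficiently small ball centered at $\bar p$.

For convex objectives the loss is quadratic. The proof combines an argument of Hoffman type [10] with the usual proof of cocoercivity.

**Lemma 3.1.** *Let $F$ be convex on $U$. There is $C>0$ such that, if $p\in U$, $\delta\ge0$ and $f_i(\bar p)-f_i(p)\le\delta$ for all $i$, then every convex combination $h=\sum\lambda_if_i$ satisfies*
$$\langle\nabla h(p),\exp_p^{-1}\bar p\rangle\le C\big(\delta^2+\|\nabla h(p)\|^2\big).$$

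*Proof.* Choose $c>0$ such that each of the finitely many sets $\operatorname{conv}\{\nabla f_i(\bar p):i\in J\}$ either contains $0$ or has distance at least $c$ from $0$. Put $w:=\|\nabla h(\bar p)\|$. Let $\lambda'$ minimize $\sum\lambda_i'$ subject to
$$0\preceq\lambda'\preceq\lambda,\qquad\sum\lambda_i'\nabla f_i(\bar p)=\nabla h(\bar p).$$
No convex combination of the gradients indexed by the support of $\lambda'$ vanishes. Otherwise a small multiple of its weights could be subtracted from $\lambda'$. Hence $\sum\lambda_i'\le w/c$.

The convex function $\sum(\lambda_i-\lambda_i')f_i$ has zero gradient at $\bar p$, so $\bar p$ minimizes it on $U$. Therefore
$$h(\bar p)-h(p)\le\sum\lambda_i'\big(f_i(\bar p)-f_i(p)\big)\le w\delta/c.$$

Fix a small $s>0$, independent of $\lambda$, such that $z:=\exp_{\bar p}(-s\nabla h(\bar p))$ lies in $U$ and $h(z)\le h(\bar p)-sw^2/2$. Let $L$ be a common Lipschitz constant of the maps $\exp_p^{-1}$ on $U$. By (2.1),
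$$\begin{aligned}\langle\nabla h(p),\exp_p^{-1}\bar p\rangle&\le h(z)-h(p)+Lsw\|\nabla h(p)\|\\&\le w\big(\delta/c+Ls\|\nabla h(p)\|\big)-sw^2/2.\end{aligned}$$
Maximizing the right-hand side over $w$ gives the result. ∎

For pseudo-convex objectives a linear term remains. It is essential below that $\delta$ may have either sign.

**Lemma 3.2.** *Let $f=f_i$ be pseudo-convex on $U$. There are $e\in T_{\bar p}M$ and $C,\delta_0>0$ with the following property. If $p\in U$, $|\delta|\le\delta_0$ and $f(\bar p)-f(p)\le\delta$, then $\Phi(z):=\langle\nabla f(p),\exp_p^{-1}z\rangle$ satisfies*
$$\Phi(\bar p)\le\delta\langle\nabla\Phi(\bar p),e\rangle+C\delta^2.$$

*Proof.* If $\nabla f(\bar p)=0$, then $\bar p$ minimizes $f$ on $U$ by (2.2). In this case (2.3) gives the claim with $e=0$.

Otherwise put $e:=\nabla f(\bar p)/\|\nabla f(\bar p)\|^2$ and $z_s:=\exp_{\bar p}(-se)$. For small $|s|$ we have $f(z_s)\le f(\bar p)-s+C_1s^2$. Take $s:=\delta+4C_1\delta^2$. If $\delta_0$ is small, then $|s|\le2|\delta|$, and so $f(z_s)\le f(\bar p)-\delta\le f(p)$. By (2.3),
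$$0\ge\Phi(z_s)=\Phi(\bar p)-\delta\langle\nabla\Phi(\bar p),e\rangle+O(\delta^2),$$
uniformly in $p\in U$. ∎

The linear terms need not be absolutely summable. Under (S2) they cancel sufficiently.

**Lemma 3.3.** *Assume (S2). If $W_k\in\mathcal H$ are uniformly bounded and $\mathcal F_k$-measurable, then $\sum_kt_kS_{ik}W_k$ converges in $\mathcal H$ almost surely.*

*Proof.* Put $X_j:=\sum_{k\le j}t_kW_k$. Then $X_j$ is $\mathcal F_j$-measurable, $\|X_j\|_{\mathcal H}\le CT_j$, and
$$\sum_{k=0}^Nt_kS_{ik}W_k=\sum_{j=0}^N\mu_{ij}X_j+S_{i,N+1}X_N.$$
By (S2) and (F1), both $\sum_j\mu_{ij}X_j$ and $\sum_jT_j\mu_{ij}$ converge almost surely. The convergence of the second series and (F2) give $T_{N+1}S_{i,N+1}\to0$. So the last term tends to zero. ∎

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $\{p_k\}$ be generated by Algorithm 2.1 under (N). Almost surely, the following is true. Suppose that $\{p_k\}$ is bounded and has a cluster point $\bar p$ for which one of these conditions holds:*

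(i) *$n=1$ and $F$ is quasi-convex around $\bar p$;*

(ii) *$F$ is convex around $\bar p$ and (S1) holds;*

(iii) *$F$ is pseudo-convex around $\bar p$ and (S2) holds;*

(iv) *$F$ is quasi-convex around $\bar p$ and (S3) holds.*

*Then $p_k\to\bar p$, and $\bar p$ is Pareto critical.*

*Proof.* Since countably many balls exhaust $M$, it suffices to work on $\Omega_{\mathcal K}$. None of the null sets discarded below depends on $\bar p$. Fix a small $\rho$. All inequalities for $\Psi_k$ are asserted for large $k$ with $p_k\in\mathbb B(\bar p,\rho)$.

(i) If $\bar p$ is a local minimizer, then $\Psi_k(\bar p)\le0$, and Proposition 2.2(ii) applies with $z=\bar p$ and $b_k=0$. Otherwise there are points $z$ arbitrarily close to $\bar p$ with $f_1(z)<f_1(\bar p)=\lim f_1(p_k)$. For these points $\Psi_k(z)\le0$, so $\limsup\mathrm d(p_k,\bar p)\le2\mathrm d(\bar p,z)$. Let $z\to\bar p$.

In the other cases we apply Proposition 2.2(ii) with $z=\bar p$. It remains to find $b_k$.

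(ii) By (2.6), Lemma 3.1 and $Q_k\to0$, we may take
$$b_k:=Ct_k\Big(\|v_k\|^2+Q_k+\sum_iS_{ik}^2\Big).$$
This is summable by Proposition 2.2(i), (2.5) and (S1).

(iii) Apply Lemma 3.2 to each $f_i$ with $\delta=Z_{ik}$, and call the resulting vectors $e_i$. We may take
$$b_k:=\sum_it_kS_{ik}\lambda_{ik}\langle\nabla\Phi_{ik}(\bar p),e_i\rangle+Ct_k\Big(Q_k+\sum_iS_{ik}^2\Big).$$
The second part is summable by (2.5), because (S2) implies (S1). For the first part, apply Lemma 3.3 with $W_k=\lambda_{ik}\Phi_{ik}$. Then apply the continuous functional $W\mapsto\langle\nabla W(\bar p),e_i\rangle$ to the resulting convergent series.

(iv) Put $w_k:=T_k\log^{5/2}(2+T_k)$. By (S3), the series $\sum_kw_k\mu_{ik}$ and $\sum w_kq_k$ converge almost surely. Hence $w_kZ_{ik}\to0$ by (F2).

Let $\mathcal B$ be the set of $k$ such that $f_i(p_k)<f_i(\bar p)$ for some $i$. For large $k\in\mathcal B$, (2.6) gives $\sum_{j\ge k}t_j\|v_j\|^2\le1/w_k$. Use this at the first index of each nonempty set $\mathcal B_l:=\{k\in\mathcal B:2^l\le T_k<2^{l+1}\}$. By the Cauchy–Schwarz inequality, for large $l$,
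$$\sum_{k\in\mathcal B_l}t_k\|v_k\|\le\big(2^{l+1}\cdot C2^{-l}l^{-5/2}\big)^{1/2}=O(l^{-5/4}).$$
Take $b_k:=\rho t_k\|v_k\|$ for $k\in\mathcal B$. For $k\notin\mathcal B$, (2.3) allows $b_k:=0$.

Thus $p_k\to\bar p$ in all four cases. Finally, $\|v_k\|\ge\|v(p_k)\|\to\|v(\bar p)\|$. Since $\sum t_k\|v_k\|^2<\infty$ and $\sum t_k=\infty$, we get $v(\bar p)=0$. ∎

## 4. Non-convergence without the step size conditions

From now on $M$ is Euclidean and $v_k=v(p_k)$.

Fix an even $C^\infty$ function $\vartheta$ that vanishes on $[-1,1]$, with $0\le\vartheta''\le64$ and $\vartheta''(x)=64$ for $|x|\ge3/2$. Then $\vartheta(x)\ge4|x|$ for $|x|\ge2$. Fix also $\zeta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-3,3]$, and put $h_j(x):=\zeta(x)(x-(-1)^j)^2$.

### 4.1. Convex objectives

**Lemma 4.1.** *There is $\kappa\in(0,1/2]$ with the following property. Let $\psi_0,\psi_1,\ldots\in C^\infty(\mathbb R)$ satisfy*
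$$\sum_j\big(\psi_j^2+(\psi_j')^2+|\psi_j\psi_j''|\big)\le\kappa\quad\text{on }\mathbb R.\tag{4.1}$$
*Then*
$$g(x,y):=\vartheta(x)+y^2+\sum_j\psi_j(y)^2h_j(x)$$
*is convex, has a Lipschitz gradient, and satisfies $|g_y-2y|\le1$. For $Y>0$, both components of $F:=(g+(2Y+1)y,\ g-(2Y+1)y)$ are coercive, and*
$$v(x,y)=(-g_x(x,y),0)\quad\text{for }|y|\le Y.\tag{4.2}$$

*Proof.* Consider first a finite sum. By (4.1), the sum and its derivatives of order at most two are bounded by $C\kappa$, where $C$ depends only on $\zeta$.

For $|x|\ge3$, the Hessian of $\vartheta(x)+y^2$ is at least twice the identity. It therefore dominates that of the sum when $\kappa$ is small.

For $|x|\le3$, put $u:=x-(-1)^j$. The Hessian form of $\psi_j(y)^2u^2$ at a vector $(\alpha,\beta)$ equals
$$2(\psi_j\alpha+2\psi_j'u\beta)^2+\big(2\psi_j\psi_j''-6(\psi_j')^2\big)u^2\beta^2.$$
Since $|u|\le4$, the Hessian form of $g$ is at least $(2-96\kappa)\beta^2$. This proves the assertions on $g$ for finite sums and small $\kappa$.

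The partial sums converge pointwise and have uniformly Lipschitz gradients. So the gradients converge as well, and the assertions pass to the limit.

Coercivity holds because the sum is bounded. For $|y|\le Y$, the segment joining the two gradients is vertical and meets the horizontal axis at $(g_x,0)$. This gives (4.2). ∎

By (4.2), only the errors move $y$. We let $y$ converge to a point of a Cantor set through the gaps of that set. Each gap pulls $x$ toward $1$ or toward $-1$.

**Theorem 4.2.** *There is a convex $F:\mathbb R^2\to\mathbb R^2$, with coercive components and Lipschitz Jacobian, that has the following property. For all step sizes in $(0,1]$ satisfying (RM) but not (S1), there are errors satisfying (N) such that, with probability one, the sequence starting at $0$ is bounded and its cluster points form a segment of length $2$.*

*Proof.* For $j\ge0$, let $C_j:=\{\sum_{l=1}^j\omega_l3^{-l}:\omega_l=\pm1\}$. The intervals $c+3^{-j}(-\frac16,\frac16)$, for $j\ge0$ and $c\in C_j$, are the gaps of the middle-thirds Cantor set in $[-\frac12,\frac12]$. In particular they are disjoint.

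Choose $b\in C_c^\infty(-\frac16,\frac16)$ with $b_*:=b(0)^2>0$ and $b^2+(b')^2+|bb''|\le\kappa$. The functions
$$\psi_j(y):=3^{-j}\sum_{c\in C_j}b\big(3^j(y-c)\big)$$
satisfy (4.1). Let $F$ be given by Lemma 4.1 with $Y=1$. Then
$$v(x,y)=\big(-2b_*9^{-j}(x-(-1)^j),\,0\big)\quad\text{for }|x|\le1,\ y\in C_j.\tag{4.3}$$

Given the step sizes, put $R:=\sum t_j^2$ and $r_k:=R^{-1}\sum_{j\ge k}t_j^2$. Since (S1) fails, $\sum t_kr_k=\infty$. We can therefore choose integers $0=N_0<N_1<\cdots$, with $N_d\equiv d\pmod2$, such that
$$\sum_{k\in I_d}t_kr_k\ge d,\qquad\text{where } I_d:=\{k:2\cdot9^{-N_{d+1}}<r_k\le9^{-N_d}\}.$$
Let $\mathcal J:=\bigcup_d\{j:N_d\le j<N_{d+1},\ j\equiv d\pmod 2\}$. Consecutive elements of $\mathcal J$ differ by at most $2$.

Let $V$ be uniform on $[1,2]$ and let $\omega_1,\omega_2,\dots$ be uniform signs, all independent. Define
$$J_k:=\max\{j\in\mathcal J:r_k\le9^{-j}V\},\qquad y_k:=\sum_{l=1}^{J_k}\omega_l3^{-l},\qquad\xi_k:=\Big(0,\frac{y_{k+1}-y_k}{t_k}\Big),$$
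and $\mathcal F_k:=\sigma(V,y_0,\dots,y_k)$. Note that $J_0=0$ and that $J_k$ is nondecreasing.

The increment $y_{k+1}-y_k$ involves only new signs, so $\mathbb E[\xi_k\mid\mathcal F_k]=0$. Every integer in $(J_k,J_{k+1}]$ equals $j$ or $j-1$ for some $j\in\mathcal J\cap(J_k,J_{k+1}]$. Hence, writing $|\cdot|$ for length,
$$\begin{aligned}\mathbb E(y_{k+1}-y_k)^2&\le10\sum_{j\in\mathcal J}9^{-j}\,\mathbb P(r_{k+1}\le9^{-j}V<r_k)\\&=10\sum_{j\in\mathcal J}\big|[9^{-j},2\cdot9^{-j}]\cap[r_{k+1},r_k]\big|\le10\,t_k^2/R.\end{aligned}$$
Thus (N) holds.

By (4.3) and $2b_*\le1$, the iterates are $p_k=(x_k,y_k)$ with $|x_k|\le1$. For $k\in I_d$ we have $N_d\le J_k<N_{d+1}$, so $J_k\equiv d\pmod2$. Also $2\cdot9^{-J_k}\ge r_k$. Over the block $I_d$, the distance from $x_k$ to $(-1)^d$ is therefore multiplied by at most
$$\prod_{k\in I_d}(1-b_*t_kr_k)\le\exp(-b_*d).$$
It follows that $\liminf x_k=-1$ and $\limsup x_k=1$. Since $x_{k+1}-x_k\to0$ and $y_k$ converges, the cluster set is $[-1,1]\times\{\lim y_k\}$. ∎

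### 4.2. Pseudo-convex objectives

Let $\mathcal R:=[-\frac12,\frac12]\times[-\frac14,\frac14]$. We say that a vector field $v$ on $\mathcal R$ has *order* $s\in\{1,2\}$ if $v=A\cdot(1,yB)$, where $A$ and $B$ are continuous and, for some $c_0>0$,
$$|B|\le1,\qquad|A|\le|y|^s,\qquad A\ge c_0y^s\ \text{ for }y\ge0.$$

**Lemma 4.3.** *There is a pseudo-convex $F\in C^\infty(\mathbb R^2,\mathbb R^2)$, with coercive components, whose steepest descent field is odd and has order $1$ on $\mathcal R$.*

*Proof.* Choose a smooth $\phi$ with $\phi(u)=u$ for $|u|\le\frac12$, with $0\le\phi'\le1$, and with $\phi'(u)=0$ for $|u|\ge1$. Then $|\phi|\le1$. Put
$$\Theta(x,y,u):=y+\vartheta(x)+\vartheta(y)-2u-\phi(u)x.$$
If $|x|<2$, then $\Theta_u\le|x|-2<0$. If $|x|\ge2$, then $\Theta\ge3|x|-4>0$ for $u\le1$, and $\Theta_u=-2$ for $u\ge1$.

So $\Theta(x,y,\cdot)$ has exactly one zero $f_1(x,y)$. Its derivative there is negative, and $\Theta<0$ exactly when $u>f_1$. The function $f_1$ is smooth by the implicit function theorem. It is coercive because $2f_1\ge y+\vartheta(y)+\vartheta(x)-|x|$.

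Suppose that $f_1(z)<u:=f_1(p)$. Then $\Theta(z,u)<0=\Theta(p,u)$. Since $\Theta(\cdot,u)$ is convex, $\langle\nabla_p\Theta(p,u),z-p\rangle<0$. As $\nabla f_1(p)$ is a positive multiple of $\nabla_p\Theta(p,u)$, the function $f_1$ is pseudo-convex. Set $f_2(p):=f_1(-p)$, which makes $v$ odd.

Near $\mathcal R$ we have
$$f_1=\frac y{2+x},\qquad f_2=-\frac y{2-x}.$$
Put $c_1:=1/(2+x)$, $c_2:=1/(2-x)$ and $B:=c_1-c_2$. The gradients are $(-yc_1^2,c_1)$ and $(-yc_2^2,-c_2)$. Both have inner product $-yc_1c_2$ with $(1,yB)$, and their inner products with the orthogonal vector $(-yB,1)$ have opposite signs. Hence
$$v=\frac{yc_1c_2}{1+y^2B^2}\,(1,yB).$$
On $\mathcal R$ we have $\frac14\le c_1c_2\le\frac4{15}$ and $|B|\le\frac4{15}$. So $v$ has order $1$, with $c_0=\frac15$. ∎

The following change of variable removes the vertical drift of a field of order $s$. Given a starting index, a starting abscissa and numbers $w_k$, start with $\Pi=1$ and define
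$$p_k:=(x_k,\Pi_kw_k),\quad\Delta_k:=t_kA(p_k),\quad x_{k+1}:=x_k+\Delta_k,\quad\Pi_{k+1}:=\Pi_k(1+\Delta_kB(p_k)).\tag{4.4}$$
Then
$$p_{k+1}-p_k-t_kv(p_k)=\big(0,\Pi_{k+1}(w_{k+1}-w_k)\big).\tag{4.5}$$
Since $4^{-u}\le1-u$ and $1+u\le\exp u$ for $0\le u\le\frac12$, we also have
$$\tfrac14\le\Pi_k\le3\quad\text{as long as }\sum_{j<k}|\Delta_j|\le1,\tag{4.6}$$
where the sum begins at the starting index.

**Lemma 4.4.** *Let $v$ be the field of Lemma 4.3. Let $\varepsilon_k>0$ be summable, with $\sum\varepsilon_kT_k=\infty$. Then there is a sequence $\hat p_k\in\mathcal R$ whose abscissa takes each of the values $\pm\frac12$ infinitely often, and which satisfies*
$$\|\hat p_{k+1}-\hat p_k-t_kv(\hat p_k)\|\le\varepsilon_k\quad\text{for all }k.$$

*Proof.* Put $r_k:=\sum_{j\ge k}\varepsilon_j$, so that $\sum t_kr_k=\infty$. Extend $A$ and $B$ to the plane by composing them with the projection onto $\mathcal R$.

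We build the sequence in passes. A rightward pass starts from an index $k_0$, the abscissa $-\frac12$, and a number $\ell>r_{k_0}$. For the first pass take $k_0=0$ and $\ell=2r_0$.

Choose $\ell'\in(0,r_{k_0})$ different from every $r_k$, and let $k_1$ be the first index with $r_{k_1}<\ell'$. Put
$$u_k:=\min\{\ell-r_k,\ r_k-\ell',\ \tfrac14\}>0\qquad(k_0\le k<k_1).$$
By monotone convergence, $\sum t_ku_k\to\infty$ as $\ell'\to0$. Fix $\ell'$ so that this sum exceeds $12/c_0$.

Run (4.4) with $w_k=\theta u_k$, where $0\le\theta\le\frac13$. Then $\Delta_k\ge0$. The final abscissa $x_{k_1}$ is continuous in $\theta$ and equals $-\frac12$ at $\theta=0$. Whenever $x_{k_1}\le\frac12$, (4.6) applies throughout the pass, and all its points lie in $\mathcal R$.

For $\theta=\frac13$, the inequality $x_{k_1}\le\frac12$ would give $\sum\Delta_k\ge\frac{c_0}{12}\sum t_ku_k>1$, which is impossible. So some $\theta$ gives $x_{k_1}=\frac12$, and we use that value. By (4.5), the errors within the pass are at most $|u_{k+1}-u_k|\le\varepsilon_k$.

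The next pass starts from the index $k_1$, the abscissa $\frac12$ and the number $\ell'$. Since $v$ is odd, it is obtained by the same construction followed by $p\mapsto-p$. The error at the junction is vertical and has size at most
$$(r_{k_1-1}-\ell')+(\ell'-r_{k_1})=\varepsilon_{k_1-1}.$$
Alternating the two kinds of pass proves the lemma. ∎

**Theorem 4.5.** *Let $F$ be as in Lemma 4.3 and let $\eta\in(0,1)$. For all step sizes in $(0,1]$ satisfying (RM) but not (S2), there are $p_0$ and errors satisfying (N), with $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le1$, such that $\{p_k\}$ is bounded and non-convergent with probability at least $1-\eta$.*

*Proof.* Put $\beta_k:=c\,t_kT_k/\sum_{j\le k}t_j^2T_j^2$. By the Abel–Dini theorem, $\sum\beta_kt_kT_k=\infty$ and $\sum\beta_k^2<\infty$. Choose $c>0$ so that $\sum\beta_k^2\le\eta$.

The numbers $\varepsilon_k:=\beta_kt_k$ are summable by the Cauchy–Schwarz inequality. Let $\{\hat p_k\}$ be given by Lemma 4.4, and put $e_k:=\hat p_{k+1}-\hat p_k-t_kv(\hat p_k)$.

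Start at $\hat p_0$. At step $k$, using an independent coin, set
$$t_k\xi_k:=\begin{cases}e_k&\text{with probability }1-\beta_k^2,\\-(\beta_k^{-2}-1)e_k&\text{with probability }\beta_k^2.\end{cases}$$
Once the second alternative has occurred, set all later errors to zero. The conditional mean of $t_k\xi_k$ is zero, and its conditional second moment is at most $\|e_k\|^2/\beta_k^2\le t_k^2$.

With probability at least $1-\eta$ the second alternative never occurs. In that case $p_k=\hat p_k$ for all $k$. ∎

## 5. Non-convergence under bounded or Gaussian errors

The errors in Section 4 take large values with small probability. We now show that the exponents $2/3$ and $3/4$ do not depend on this feature.

**Lemma 5.1.** *Let $v$ have order $s$, let $t_k=(k+1)^{-a}$ with $\frac12<a<\frac{2+s}{2+2s}$, and let $\eta>0$. The following holds for all large $K$. Starting from any $p_K\in[-\frac13,0]\times\{0\}$, there are martingale difference errors with $\|\xi_k\|\le1$ such that, with probability at least $1-\eta$, the iterates stay in $\mathcal R$ up to time $2K$ and $p_{2K}\in[\frac14,\frac13]\times\{0\}$.*

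*Proof.* The bound on $a$ allows us to choose $\gamma$ with $a/(2+s)<\gamma<(1-a)/s$. Note that $\gamma<a$. Put $\tau:=t_{2K}/3$, $N:=\lceil K^{a-\gamma}\rceil$ and $\bar w:=N\tau\asymp K^{-\gamma}$. As $K\to\infty$,
$$N^2\tau\bar w^s\to0,\qquad K\tau\bar w^s\to\infty,\qquad\text{and hence }N^2=o(K).\tag{5.1}$$
Use (4.4) with $w_K=0$, in three phases.

1. Let $w_k$ perform a symmetric random walk with steps $\pm\tau$ until it reaches $\bar w$.
2. Keep $w_k=\bar w$ until $x_k\ge\frac14$.
3. Let $w_k$ perform the random walk until it reaches $0$, and keep it there.

Abort, and set all later errors to zero, if one of the walks takes $\Lambda N^2$ steps or reaches $|w_k|=\Lambda\bar w$. For a positive integer $L$, a simple random walk from $0$ hits $N$ before $-LN$ with probability $L/(L+1)$, and its expected exit time is $LN^2$. By Markov's inequality, there is thus an integer $\Lambda$, independent of $K$, for which the probability of aborting is at most $\eta$.

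As long as $k\le2K$, the iterates lie in $\mathcal R$ and (4.6) applies, (5.1) gives the following bounds before any abort.

- The ordinates are $O(\bar w)=o(1)$.
- The two walks take $o(K)$ steps and contribute $O(N^2\tau\bar w^s)=o(1)$ to $\sum|\Delta_k|$.
- In phase 2, $c_0\tau(\bar w/4)^s\le\Delta_k=o(1)$. So this phase takes $o(K)$ steps, contributes at most $\frac7{12}+o(1)$ to $\sum|\Delta_k|$, and ends at $x=\frac14+o(1)$.

For large $K$, these bounds show inductively that the three provisos remain valid, and that the final point lies in $[\frac14,\frac13]\times\{0\}$. The iterates then rest there, because $v(x,0)=0$.

By (4.5), $t_k\xi_k=(0,\Pi_{k+1}(w_{k+1}-w_k))$. Since $\Pi_{k+1}$ is known at time $k$, these errors are martingale differences. Also $\|\xi_k\|\le3\tau/t_k\le1$. ∎

**Theorem 5.2.** *Let $t_k=(k+1)^{-a}$ and $\eta\in(0,1)$. In each of the following cases there are errors satisfying (N), with $\|\xi_k\|\le1$, such that the sequence starting at $0$ is bounded and non-convergent with probability at least $1-\eta$:*

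(i) *$\frac12<a<\frac34$, and $F$ is the pseudo-convex map of Lemma 4.3;*

(ii) *$\frac12<a<\frac23$, and $F$ is a certain fixed convex map in $C^\infty(\mathbb R^3,\mathbb R^3)$ with coercive components.*

*Proof.* (i) With zero errors, the iterates rest at any point $(x,0)\in\mathcal R$ for as long as we wish. Apply Lemma 5.1 and its reflection under $p\mapsto-p$ alternately, at sufficiently late times, with failure probabilities $\eta/2,\eta/4,\dots$. If no pass fails, the iterates stay in $\mathcal R$, and both $x_k\ge\frac14$ and $x_k\le-\frac14$ occur infinitely often.

(ii) Put $c:=\sqrt{\kappa/2}$. For $j=0,1$, let $g^{(j)}$ be given by Lemma 4.1 with $\psi_j(y)=c\sin y$ and all other $\psi_l=0$. Let $u_1,u_2,u_3$ be the vertices of a triangle containing $[-2,2]^2$, and set
$$G(x,y_1,y_2):=g^{(0)}(x,y_1)+g^{(1)}(x,y_2),\qquad f_i:=G+\langle u_i,(y_1,y_2)\rangle.$$
For $|x|\le\frac12$ and $|y_1|,|y_2|\le\frac14$, the point $-(G_{y_1},G_{y_2})$ lies in the triangle. Hence
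$$v=(-G_x,0,0)=\big(2c^2[(1-x)\sin^2y_1-(1+x)\sin^2y_2],\,0,\,0\big).$$
This field has order $2$ in the plane $y_2=0$. After the reflection $x\mapsto-x$, it also has order $2$ in the plane $y_1=0$. Argue as in (i), using these two planes alternately. ∎

In the last example the errors are not adapted to the problem in any way.

**Theorem 5.3.** *Let the step sizes in $(0,1]$ be nonincreasing, satisfy (RM), and satisfy $\limsup k^{2/3}t_k=\infty$. Let the $\xi_k$ be independent standard Gaussian vectors in $\mathbb R^2$. For each $\eta\in(0,1)$ there is a convex $F:\mathbb R^2\to\mathbb R^2$, with coercive components and Lipschitz Jacobian, such that the sequence starting at $0$ is almost surely bounded and is non-convergent with probability at least $1-\eta$.*

*Proof.* Let $\beta$ be a measurable $1$-periodic function with mean zero and $|\beta|\le1$. If $Z$ is Gaussian with standard deviation $s$, then
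$$|\mathbb E\beta(Z)|\le1/s.\tag{5.2}$$
This follows by integration by parts: $\beta$ has a primitive bounded by $1$, and the density of $Z$ has total variation at most $1/s$.

Let $y_k$ be the second coordinate of $\sum_{l<k}t_l\xi_l$. It converges almost surely to a nondegenerate Gaussian variable $y_\infty$. Choose $Y$ with $\mathbb P(\sup|y_k|>Y)\le\eta/2$.

For $j\ge0$ put $\theta_j:=\eta2^{-j-3}$. Choose a nonzero, smooth, $1$-periodic function $b_j$, supported in $\mathbb Z+[0,\theta_j]$, with $b_j^2+(b_j')^2+|b_jb_j''|\le\kappa2^{-j-1}$. For integers $K_j$ to be chosen, set
$$P_j:=t_{2K_j}^{1/4},\qquad\psi_j(y):=P_jb_j(y/P_j),\qquad E_j:=P_j(\mathbb Z+[0,\theta_j]).$$
Condition (4.1) holds for any choice of the $K_j$.

By assumption, $Kt_{2K}^{3/2}\to\infty$ along a sequence of integers $K$. We choose $K_0<K_1<\cdots$ successively from this sequence, so large that:

(a) $\mathbb P(y_\infty\in E_j)\le2\theta_j$;

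(b) $P_j^2T_{2K_{j-1}}\le2^{-j}$ for $j\ge1$;

(c) with probability at least $1-2^{-j}$, either $y_\infty\in\bigcup_{l<j}E_l$, or $y_k\notin\bigcup_{l<j}E_l$ for all $k\ge K_j$;

(d) with probability at least $1-2^{-j}$, $\ \sum_{k=K_j}^{2K_j-1}t_k\psi_j(y_k)^2\ge1$.

Since $P_j\to0$ as $K_j\to\infty$, we can achieve (b), and also (a) by (5.2). We can achieve (c) because $\bigcup_{l<j}E_l$ is closed and $y_k\to y_\infty$.

For (d), write $K=K_j$, $\tau=t_{2K}$, $P=\tau^{1/4}$ and $\beta=b_j^2-\int_0^1b_j^2$. For $K\le k<l<2K$, conditioning on $y_k$ and using (5.2) gives
$$|\mathbb E[\beta(y_k/P)\beta(y_l/P)]|\le\frac P{\tau\sqrt{l-k}}.$$
Consequently,
$$\mathbb E\Big(\frac1K\sum_{k=K}^{2K-1}\beta(y_k/P)\Big)^2\le\frac1K+\frac4{(K\tau^{3/2})^{1/2}}\to0.$$
So the average of $b_j(y_k/P)^2$ over $K\le k<2K$ tends in probability to $\int_0^1b_j^2>0$. The sum in (d) is at least $K\tau^{3/2}$ times this average. Hence (d) holds for large $K$ in our sequence.

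Let $F$ be given by Lemma 4.1. The iterates are almost surely bounded by Remark 2.3. By (a) and the Borel–Cantelli lemma, the following all hold with probability at least $1-\eta$:

- $\sup|y_k|\le Y$ and $y_\infty\notin\bigcup_jE_j$;
- $\sum t_k\xi_k$ converges;
- the events in (c) and (d) occur for all large $j$.

On this event, (4.2) shows that $y_k$ is the ordinate of $p_k=(x_k,y_k)$.

Suppose that $x_k\to x_\infty$. Then $\sum t_kg_x(p_k)$ converges. Since $\sum t_k=\infty$, we get $0=g_x(x_\infty,y_\infty)=\vartheta'(x_\infty)$, so $|x_\infty|\le\frac32$.

If $x_\infty\le0$, then eventually $x_k\in[-3,\frac12]$. On that interval $\vartheta'\le0$, every $|h_l'|\le8$, and $h_j'\le-1$ for even $j$. Let $j$ be large and even. For $K_j\le k<2K_j$, the terms of $g_x(p_k)$ with index $l<j$ vanish by (c). By (d) and (b),
$$\sum_{k=K_j}^{2K_j-1}t_kg_x(p_k)\le-1+8T_{2K_j}\sum_{l>j}P_l^2\le-1+8\cdot2^{-j}.$$
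This contradicts the Cauchy criterion. If $x_\infty>0$, odd $j$ gives the symmetric contradiction. ∎

We say that step sizes *guarantee convergence* for a class of objectives if, for all $M$, all $n$, all $F$ in the class with locally Lipschitz gradients, and all runs of Algorithm 2.1 under (N), the event that $\{p_k\}$ is bounded and non-convergent has probability zero. Theorems 3.4, 4.2 and 4.5 give the following.

**Corollary 5.4.** *Step sizes in $(0,1]$ satisfying (RM) guarantee convergence for convex objectives if and only if (S1) holds. They guarantee it for pseudo-convex objectives if and only if (S2) holds. For $t_k=(k+1)^{-a}$ with $\frac12<a\le1$, convergence is guaranteed*

(i) *for convex objectives if and only if $a>2/3$;*

(ii) *for pseudo-convex objectives, and likewise for quasi-convex objectives, if and only if $a>3/4$.*

**Remark 5.5.** Two points are not settled here. For quasi-convex objectives and general step sizes, a logarithmic factor separates the necessary condition (S2) from the sufficient condition (S3). For bounded or Gaussian errors, we do not decide the endpoint exponents, nor whether Gaussian errors can prevent convergence for quasi-convex objectives when $2/3\le a\le3/4$.
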